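# A Parisi formula for the typical number of equilibria of large complex systems by instability index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N\gg1$ relaxing degrees of freedom coupled by a homogeneous isotropic Gaussian field with gradient and solenoidal parts. For all smooth covariance functions valid in every dimension, and any non-zero weight of the gradient part, we prove that the exponential growth rate of the number of equilibria converges in probability. The limit is an explicit variational formula of Parisi type. It also gives the instability index of almost all equilibria, the smallest and largest indices present, and the growth rate of the number of equilibria of index at most $\alpha$, for every $\alpha$ above the smallest index. Replica symmetry is not assumed. Strictly stable equilibria are not distinguished from those with $o(N)$ unstable directions.

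*complex systems | stability | quenched complexity | replica symmetry breaking*

May [1] argued that an equilibrium of a large random system loses stability when the interactions exceed a threshold. Fyodorov and Khoruzhenko [2] proposed a nonlinear model in which the mean number of equilibria becomes exponentially large at that threshold. Ben Arous, Fyodorov and Khoruzhenko [3] resolved this mean by the fraction of unstable directions. The quantities they set out to describe, however, are *quenched*: they concern the equilibria of a single typical system. They left the computation of these quantities open.

Means can be dominated by rare systems. Lacroix-A-Chez-Toine, Le Doussal and Ros [4] predicted smaller typical counts in this model, using the replica method with a replica-symmetric ansatz. Kent-Dobias and Kurchan [5] gave a non-rigorous treatment of replica symmetry breaking for counts in spherical gradient models. Rigorous results, such as those of Subag [6] and Kivimae [7], use second moments and cover models whose typical and mean counts agree. McKenna and Wu [8] note that they know of no rigorous computation for a spherical spin glass in which the two differ.

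This paper computes the quenched counts in the model of [2, 3] whenever its gradient part is non-zero.

### Statistics of equilibria

The system is
$$\dot x=F(x)=-mx+f(x),\qquad x\in\mathbb R^N .$$
Let $\kappa(x_*)$ be the number of eigenvalues of $\nabla F(x_*)$ with positive real part at an equilibrium $x_*$. The *instability index* is $\kappa/N$. Write $\mathcal N_{eq}$ for the number of equilibria and $\mathcal N_{st}^{(\alpha)}$ for the number with index at most $\alpha$. The quenched index distribution introduced in [3] is
$$p_\alpha=\mathbb E\big[\mathcal N^{(\alpha)}_{st}/\mathcal N_{eq}\big].$$

### Model assumptions

After a rescaling of time, the field of [3] is
$$f_i=-\partial_iV+N^{-1/2}\sum_j\partial_jA_{ij},$$
where $V$ and the antisymmetric matrix $A$ are independent centred Gaussian fields with
$$\mathbb EV(x)V(x')=\frac{\tau}{4N}\Gamma_V(|x-x'|^2),\qquad 
\mathbb EA_{ij}(x)A_{kl}(x')=\frac{1-\tau}{4N}\Gamma_A(|x-x'|^2)(\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}).$$
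We assume $0<m<1$ and $0<\tau\le1$. The functions $\Gamma_V,\Gamma_A$ are Laplace transforms of finite positive measures with all moments finite, normalized by $\Gamma''_{V,A}(0)=1$. Put
$$b(r)=\tau\Gamma_V''(2r),\quad a(r)=b(r)+(1-\tau)\Gamma_A''(2r),\quad D(r)=\int_0^ra,\quad h(r)=m^2r-D(r).$$

### The typical number of equilibria and of their unstable directions

Let $\Phi(z)$, $z\in\mathbb R$, be the logarithmic potential of the elliptic law with semi-axes $1\pm\tau$ (the semicircle law if $\tau=1$). It is $C^1$, equals $\frac{z^2}{2(1+\tau)}-\frac12$ for $|z|\le1+\tau$, and is concave on each of the two remaining half-lines [3]. Let $\alpha(z)$ be the mass of this law to the right of $z$. For $0<\alpha<1$ define $m_\alpha$ by $\alpha((1+\tau)m_\alpha)=\alpha$.

For a function $\psi$ on $(0,1)$ write
$$\bar\psi=\int_0^1\psi,\qquad \tilde\psi(u)=u\psi(u)+\int_u^1\psi,\qquad \psi^\circ=\tilde\psi-\bar\psi .$$
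A *trial pair* $(r,\beta)$ consists of two step functions on a partition of $(0,1)$ into equal intervals, with $r$ positive and non-increasing and $\overline{h(r)}>0$. Set
$$K=m^2-\frac{h(r)^\circ}{\tilde r},\qquad M=m+\beta^\circ,\qquad \Psi(K,M)=\ln\frac K{m^2}+\frac{M^2}K-\frac{2M}m+1,$$
$$\mathcal I(r,\beta)=\frac{\bar\beta}m+\frac12\int_0^1\frac{\beta^2}{b(r)}\,du+\frac12\int_0^1\Psi(K,M)\frac{du}{u^2},$$
and
$$\boxed{\ \Sigma(z)=\Phi(z)-\ln m+\inf_{(r,\beta)}\Big\{\mathcal I(r,\beta)-\frac{(z-m+\bar\beta)^2}{2\tau}\Big\}.\ }\tag{1}$$
This is $\Phi(z)-z^2/2\tau$ plus an infimum of affine functions. It is therefore upper semicontinuous, and strictly concave where it is finite.

**Theorem.** *Under the model assumptions, $\{\Sigma\ge0\}$ is a non-empty compact interval $[z_-,z_+]$. Let $z_q$ be the maximizer of $\Sigma$. The following limits hold in probability as $N\to\infty$.*

1. *$N^{-1}\ln\mathcal N_{eq}\to\Sigma(z_q)$.*
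2. *The empirical distribution of the indices of all equilibria converges to the point mass at $\alpha(z_q)$. Hence $p_\alpha\to0$ for $\alpha<\alpha(z_q)$ and $p_\alpha\to1$ for $\alpha>\alpha(z_q)$.*
3. *The smallest index of an equilibrium converges to $\alpha(z_+)$, and the largest to $\alpha(z_-)$.*
4. *For $\alpha(z_+)<\alpha<1$,*
$$N^{-1}\ln\mathcal N^{(\alpha)}_{st}\to\max_{z\ge(1+\tau)m_\alpha}\Sigma(z).$$

Constant $r$ and $\beta=0$ give the annealed exponents of [3], whose maximum is $\Sigma_{eq}=\frac12(m^2-1)-\ln m$. Optimizing over all constant pairs gives
$$\Sigma(z_q)\le\Sigma_{eq}-\frac{b_*(1-m^2)^2}{2m^2(1+b_*)},\qquad b_*=b(r_*),\tag{2}$$
where $r_*$ is the positive zero of $h$. The right side is the prediction of [4].

Non-constant pairs cannot be dropped from (1). Take $b=\tau e^{-r}$, $a=b+\frac{1-\tau}2(e^{-\tau r}+e^{-r/\tau})$ and $m^2=D(1)$, so that $r_*=1$ and $h'(1)=O(\tau)$. The optimal constant in (2) is $\beta=\lambda b_*$ with $\lambda=(m-1/m)/(1+b_*)$. Now use $r=1\pm\varepsilon$ on the two halves of $(0,1)$, and $\beta=\lambda b(r)$. The functional changes by $-\lambda^2\tau\varepsilon^2/(4e)+O(\tau^2\varepsilon^2)+o(\varepsilon^2)$. So (2) is strict for small $\tau$.

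### Discussion

The theorem determines the quenched counterparts of the total complexity, the index distribution and the map of minimal indices in [3]. In particular, if $z_+<1+\tau$, then with high probability every equilibrium has a positive fraction of unstable directions. If $z_+\ge1+\tau$, some equilibrium has only $o(N)$ of them.

We do not prove that strictly stable equilibria exist in the second case, since that would require control of outlying eigenvalues. The purely solenoidal case $\tau=0$ is not treated.

### Materials and Methods

We replace the condition $F(x)=0$ by a narrow Gaussian weight. This gives a Gibbs measure for the pair $(x,F(x))$, whose overlaps are organized by Panchenko's synchronization theorem [9]. The lower bound on its free energy comes from adding one coordinate at a time, as in the Aizenman–Sims–Starr scheme [10]. It produces a functional of Crisanti–Sommers type [11].

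For the upper bound we borrow from Mourrat [12] the enrichment by cascade fields and the comparison at a contact point. See [13] for further work on non-convex spin glasses. Our weight is not the exponential of a Gaussian process, and its natural functional is a saddle, so these results do not apply directly. The main new step is Proposition 5, which identifies a class of trial functions whose minimizers are always monotone matrix paths.

Finally, we pass from approximate to exact equilibria by resampling one high-degree component of $V$.

# Supplementary Information

## 1. Introduction

We write w.h.p. for "with probability tending to one", $B_R$ for the ball of radius $R$, and $\langle\cdot\rangle$ for Gibbs averages. Let
$$a(r)=\int e^{-\sigma r}dG(\sigma),\qquad b(r)=\int e^{-\sigma r}dG_V(\sigma),\qquad \mathcal A(r)=\int_r^\infty a .$$
Note that $G_V\le G$.

For functions of bounded variation, the identity $\psi^\circ/u^2=(u^{-1}\int_0^u\psi)'$ gives
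$$\int\frac{\psi^\circ\chi^\circ}{u^2}=\int\psi\chi-\bar\psi\bar\chi,\qquad
\int\frac{\psi^\circ}{u^2}=\bar\psi-\psi(0),\qquad
\int\frac{\psi^\circ\tilde\chi}{u^2}=\int(\psi-\psi(0))\chi .\tag{3}$$
At a jump located at $u$ we have $\Delta\tilde\psi=u\Delta\psi$.

Let $\|f\|_R$ be the supremum over $B_R$ of $|f|$ and of the operator norms of its first two derivatives. The inequalities of Dudley and Borell give
$$\mathbb P\big(\|f\|_R>C\sqrt{\ln(2+R)}+t\big)\le e^{-cNt^2}.\tag{4}$$
Hence all equilibria lie w.h.p. in a fixed ball. By Brouwer's theorem, $\mathcal N_{eq}\ge1$ almost surely.

Put $z(x)=-N^{-1}\operatorname{tr}\nabla F(x)=m+N^{-1}\nabla\!\cdot\!\nabla V(x)$, and let $\varphi_v$ be the density of $\mathcal N(0,vI/N)$. Define
$$Z(v,y)=\int\varphi_v(F(x))\,e^{Ny(z(x)-m)}dx,$$
$$\mathcal P_y(r,\beta)=-\ln m+\frac{\tau y^2}2-y\bar\beta+\mathcal I(r,\beta),\qquad \mathcal F(y)=\inf\mathcal P_y .$$
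Minimizing over $y$ first shows that
$$\Sigma(z)=\Phi(z)+S(z),\qquad S(z)=\inf_y\,[\mathcal F(y)-y(z-m)].\tag{5}$$

**Proposition 1.** *Let $y\in\mathbb R$ and $\varepsilon,v>0$.*

*(a) W.h.p. $N^{-1}\ln Z(v,y)\ge\mathcal F(y)-\varepsilon$.*

*(b) For every trial pair with $\overline{h(r)}>v$, w.h.p. $N^{-1}\ln Z(v,y)\le\mathcal P_y(r,\beta)+\varepsilon$.*

Since $z(x)$ is independent of $f(x)$, the expected contribution of $|x|>R$ to $Z$ is at most $e^{N(C-cR^2)}$, uniformly for bounded $v,y$. It is thus enough to work in a fixed ball.

There we may replace $(f,z-m)$ by the Gaussian pair $(f,\xi)$ with
$$n\,\mathbb Ef(x)f(x')^T=\mathcal A(r)I-b(r)dd^T,\quad n\,\mathbb E\xi(x)\xi(x')=b(r),\quad n\,\mathbb Ef(x)\xi(x')=-b(r)d,\tag{6}$$
where $d=x-x'$, $r=|d|^2/2$ and $n=N$.

To see this, use the spectral representation, in which the wave vector at scale $\sigma$ is $k\sim\mathcal N(0,\sigma I)$. Replace the multiplier $N^{-1/2}|k|P_{k^\perp}$ of the solenoidal part by $\sqrt\sigma I$, and the multiplier $-|k|^2/N$ of $z-m$ by $-\sigma$. This produces (6). The differences and their directional derivatives have variance $O(N^{-2})$ in every direction. By Dudley's inequality the differences are $O(N^{-1/2})$ on $B_R$, so $\ln Z$ changes by $o(N)$.

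Sections 3–6 prove Proposition 1 for the fields (6). Sections 2 and 7 concern the original field.

## 2. Jacobians and the local volume of approximate equilibria

**Lemma 2.** *Fix $R,C_1,\delta>0$. Outside an event of probability $e^{-N^{1.1}}$, if $\|f\|_{R+1}\le C_1$ then the singular values $\varsigma_i$ of $\nabla F(x)$ satisfy, for all $x\in B_{R+1}$:*

*(a) $\#\{\varsigma_i\le t\}\le CNt$ for $t\ge N^{-1/5}$;*

*(b) $\big|N^{-1}\sum_i\ln\max(\varsigma_i,N^{-20})-\Phi(z(x))\big|\le\delta$.*

*In addition, w.h.p. every equilibrium satisfies $|\kappa(x_*)/N-\alpha(z(x_*))|\le\delta$.*

*Proof.* Differentiating the covariances shows that $\nabla F(x)+z(x)I$ is, up to a factor $1+O(1/N)$, the traceless part of a real elliptic matrix $X$ with parameter $\tau+O(1/N)$.

For fixed $z$, the expected number of singular values of $X-z$ below $t\ge1/N$ is at most $CNt$. For $\tau=1$ this is Wegner's estimate. For $\tau<1$, the matrix $X$ contains an independent Ginibre summand. Delete $k\ge3$ rows. The sum of $\varsigma_i^{-2}$ for the remaining matrix is the sum of the inverse squared distances from each row to the span of the others, and has mean at most $CN^2/k$. Take $k\asymp Nt$ and use interlacing.

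Gaussian concentration for $\sum(2t-\varsigma_i)_+$, at deviation $N^{3/5}$, now gives (a) at one point with failure probability $e^{-cN^{6/5}}$.

The singular value distribution of $X-z$ converges to that of the shifted free elliptic element. Its logarithmic moment is $\Phi(z)$, because the Brown measure of that element is the elliptic law [14]. For fixed $t>0$, the quantity $N^{-1}\sum\ln\max(\varsigma_i,t)$ concentrates at speed $N^2$. By (a), lowering the cutoff to $N^{-20}$ changes it by at most $Ct+o(1)$. A net of mesh $1/N$ has $e^{O(N\ln N)}$ points, so (a) and (b) hold uniformly.

Finally, the eigenvalue distribution of $X$ leaves any neighbourhood of the elliptic law with probability at most $e^{-cN^2}$ [15]. The $O(1/N)$ change in $\tau$ costs a factor at most $e^{O(N)}$. By the Kac–Rice formula and Cauchy–Schwarz, the expected number of equilibria violating the last assertion is at most $e^{CN-cN^2}$. ∎

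**Lemma 3.** *There is $\theta>0$ such that, when $\|f\|_{R+1}\le C_1$ and (a), (b) hold,*
$$\int_{|x'-x|\le\theta}\varphi_v(F(x'))\,dx'\le e^{N(5\delta-\Phi(z(x)))}\qquad(x\in B_R,\ v\ge N^{-30}).$$

*Proof.* The density $\varphi_v$ is at most twice a mixture of uniform densities on balls of radii $t\ge N^{-16}$. So it suffices to bound the volume of $E=\{|F|\le t\}$ in the $\theta$-ball.

Consider a ball of radius $\varrho\le\theta$ and centre $x_0$, and let $J=\nabla F(x_0)$. Suppose $C_1\varrho^2>\delta t$. Two points of $E$ in this ball differ by a vector $d$ with
$$|Jd|\le2t+C_1\varrho^2\le\varrho^{3/2}/4,$$
provided $\theta$ is small. Let $U$ be the span of the right singular vectors with $\varsigma_i\le\sqrt\varrho$. The component of $d$ orthogonal to $U$ has length at most $\varrho/4$. Hence this part of $E$ is covered by $9^{\dim U}$ balls of radius $\varrho/2$.

Iterate until $C_1\varrho^2\le\delta t$. By (a), this produces at most $\exp(CN\sqrt\theta+o(N))$ balls. In each of them, $E-x_0$ lies in the ellipsoid
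$$|F(x_0)+Jd|^2+(\delta t/\varrho)^2|d|^2\le(1+2\delta)^2t^2 .$$
Its volume is at most $(1+2\delta)^N\operatorname{vol}(B_t)/\prod_i\max(\varsigma_i,N^{-20})$. Apply (b) and the Lipschitz continuity of $\Phi(z(\cdot))$. ∎

## 3. The Gibbs measure and its overlaps

**Cascade fields.** Fix $L\ge1$ and put $u_j=j/L$. Let $(\pi_\omega)$ be a Ruelle cascade of depth $L-1$ with exponents $u_1,\dots,u_{L-1}$. Attach to each vertex of depth $j\ge1$ an independent Gaussian mark in $(\mathbb R^2)^N$, whose coordinates are independent with covariance $\mathbf q_j/n$, where
$$\mathbf q_j=\begin{pmatrix}\gamma_j&\eta_j\\ \eta_j&v_j\end{pmatrix}\succeq0 .$$
At the root use $\operatorname{diag}(\gamma_0,0)/n$. Let $(w_\omega,g_\omega)$ be the sum of the marks on the path to the leaf $\omega$.

For $s\in[0,1]$ and $v_L>0$, give $(x,\omega)$ the weight
$$\pi_\omega\,\varphi_{v_L}(F_\omega)\exp n\Big[y\sqrt s\,\xi(x)+w_\omega\!\cdot x-\tfrac12\sum_j u_j\gamma_j|x|^2\Big],\tag{7}$$
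$$F_\omega=\sqrt sf(x)+g_\omega-\Big(m+\sum_j u_j\eta_j\Big)x .$$
Here $n=N+O(1)$, and $\varphi_v$ now has covariance $vI/n$. The plain model is $L=1$, $s=1$, $\gamma_0=0$, $v_L=v$. We use the step functions
$$\gamma(u)=\sum_{u_j\le u}\gamma_j,\qquad\eta(u)=\sum_{0<u_j\le u}\eta_j,\qquad \mathsf v(u)=\sum_{u_j>u}v_j .$$

We need three standard facts about a cascade reweighted by $e^{Y}$, where $Y$ is a function of the marks on a path ([16, §2.3], [17, Ch. 14]).

* **(R1)** The expected logarithm of the total weight is computed by the recursion $Y_{j-1}=u_j^{-1}\ln\mathbb E_je^{u_jY_j}$.
* **(R2)** Up to relabelling and normalization, the new weights form the same cascade, and the marks of depth $j$ are tilted by $e^{u_j(Y_j-Y_{j-1})}$.
* **(R3)** The branching depth of two sampled leaves is uniform on $\{0,\dots,L-1\}$. Given depth $i$, the mean of $\psi^1\psi^2$ is the second moment at time $i$ of a martingale determined by $\psi$. It therefore increases with $i$.

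At $s=0$, the integral over one coordinate is $|\det\mathbf C|^{1/2}\exp\frac12(w,g)\mathbf C(w,g)^T$ in rescaled marks, where
$$\mathbf C^{-1}=\begin{pmatrix}\gamma^\circ&m+\eta^\circ\\ m+\eta^\circ&-\tilde{\mathsf v}\end{pmatrix}$$
is evaluated on the last interval. Each step of (R1) subtracts $u_j\mathbf q_j$ from $\mathbf C^{-1}$. The determinant stays negative during the subtraction, so all the Gaussian integrals converge. For $n=N$ the free energy $\mathcal F_N=N^{-1}\mathbb E\ln Z$ is
$$2\mathcal F_N\big|_{s=0}=-2\ln m+\frac{\gamma_0\bar{\mathsf v}}{m^2}+\int\ln\frac{(m+\eta^\circ)^2+\gamma^\circ\tilde{\mathsf v}}{m^2}\,\frac{du}{u^2}.\tag{8}$$

**A priori bounds.** Let $Y$ be the sum of $|x|^2+|f(x)|^2+\xi(x)^2$ and the squared norms of the $\mathcal N(0,I/n)$ vectors that generate the marks. Let $Z'$ be $Z$ with the extra factor $e^{\varepsilon nY}$.

For small $\varepsilon,\delta$ we have $\mathbb EZ'^{2\delta}\le e^{Cn}$: average over $f,\xi$ by Jensen's inequality, then use the recursion above. Also $\mathbb EZ^{-2\delta}\le e^{Cn}$, by restricting to the unit ball and the heaviest leaf. Therefore
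$$\mathbb E\langle 1_{Y>t}\rangle\le\mathbb E\big(e^{-\varepsilon nt}Z'/Z\big)^\delta\le e^{n(C-ct)},$$
locally uniformly in the parameters.

Differentiating (7) now shows that the functions $\mathcal F_N$ are locally equi-Lipschitz in $\sqrt s,\sqrt{\gamma_0},\mathbf q_j^{1/2},v_L$. Their Hessians are locally uniformly bounded below where $s,\gamma_0>0$ and $\mathbf q_j\succ0$. By (R2) and the Gaussian Poincaré inequality, $\operatorname{Var}\ln Z=O(n)$. It thus suffices to prove Proposition 1 in expectation.

**Synchronization.** Let $\mathsf R_{kl}$ be the $2\times2$ matrix of inner products of the pairs $X=(x,F_\omega)$ of replicas $k$ and $l$. Add to the exponent of (7) the perturbation
$$H(X)=\chi(|X|^2)\sum_ic_it_iH_i(X),\qquad t_i\in[1,2].$$
Here $\chi$ is a smooth cutoff equal to one on a large ball. Three of the $H_i$ are $n^{3/4}$ times the entries of $\mathsf R_{11}$. The others are $n^{3/8}$ times independent Gaussian polynomials with covariances $\prod_j(\mathsf R^{\odot k}e_j,e_j)$, where $\odot$ denotes entrywise powers and the vectors $e_j$ are rational.

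If the $c_i$ decrease quickly, then $H$ and its first two derivatives are uniformly $O(n^{7/8})$, with Gaussian tails. The preceding bounds persist, and $\mathcal F_N$ changes by $o(1)$.

Since $\ln Z$ fluctuates by $O(n^{1/2})=o(n^{3/4})$, the usual convexity argument applies ([16, §3.2], [9, §5]). On average over $(t_i)$, the matrix $\mathsf R_{11}$ concentrates and the Ghirlanda–Guerra identities hold asymptotically for all these covariances. Call a sequence $(N,n,(t_i))$ *good* if these errors vanish along it and the overlap array converges in law.

By [9, Theorems 3 and 4], these identities imply that the limiting off-diagonal overlaps are symmetric, positive semidefinite, and a non-decreasing function of their trace. By [16, Ch. 2], the array is then distributed as a non-decreasing matrix function of $(U_{kl})$, the overlap array of the cascade with $U_{12}$ uniform on $(0,1)$.

Put $\hat x=-F_\omega/v_L$ and
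$$r=\tfrac12|x^1-x^2|^2,\qquad\rho=\hat x^1\!\cdot(x^1-x^2),\qquad\hat q=\hat x^1\!\cdot\hat x^2 .$$
For triples $p=(r,\rho,\hat q)$, write $p_1\preceq p_2$ if
$$\begin{pmatrix}r_1-r_2&\rho_1-\rho_2\\ \rho_1-\rho_2&\hat q_2-\hat q_1\end{pmatrix}\succeq0 .$$
Along a good sequence, the limiting triple is a bounded $\preceq$-increasing function of $U_{12}$, with $\hat q\ge0$.

**Translation invariance.** Add a constant force $me$ to $F_\omega$, and replace $x$ by $x-e$ in the first argument of $H$. Substitute $x=x'+e$. The marks of depth $j$ are shifted by $-u_j(\gamma_j,\eta_j)e$, and a factor $e^{nw_\omega\cdot e}$ appears. By (R2) these two effects cancel in law. So $\mathbb E\langle x\rangle$ moves by $e$, while $\mathbb E\langle\hat x\rangle$ does not move. Taking the divergence in $e$ at zero gives, in the limit,
$$\mathbb E\langle\rho\rangle=1/m,\qquad \mathbb E\langle\hat q\rangle=\mathbb E\langle|\hat x|^2\rangle-1/v_L .\tag{9}$$

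**Integration by parts.** Let
$$\beta_{1l}=b(r_{1l})\big(y-\hat x^l\!\cdot(x^l-x^1)\big),\qquad J_l=\mathcal A(r_{1l})\hat x^l+\beta_{1l}(x^l-x^1).$$
For a vector function $W$ of $k$ replicas, (6) gives
$$\mathbb E\langle W\cdot f(x^1)\rangle=\sqrt s\,\Big[\mathbb E\Big\langle W\cdot\Big(\sum_{l\le k}J_l-kJ_{k+1}\Big)\Big\rangle+c_W\Big]+o(1),\tag{10}$$
$$\mathbb E\langle\xi\rangle=\sqrt s\,(\tau y-\mathbb E\langle\beta_{12}\rangle)+o(1).$$
Here $c_W=-\mathcal A(0)/v_L$ for $W=\hat x^1$. If $W$ is $x^1$ or $x^2$ times a smooth function of the overlaps, then $c_W=0$. The derivatives of $H$ contribute only $o(1)$.

## 4. Lower bound for the smoothed count

We work in the plain model. For the limit along a good sequence, regard $r$, $\rho$ and $\beta=b(r)(y-\rho)$ as functions of $u=U_{12}$.

The function $r$ is bounded below by a positive constant independent of the sequence. Indeed, the log-weight is w.h.p. $Cn$-Lipschitz on bounded sets, so a ball of radius $\varepsilon$ has Gibbs mass at most $\varepsilon^Ne^{Cn}$.

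**Step 1: a replica identity.** For $\mathbf X=(X_d,X(\cdot))$, consisting of a diagonal value and an off-diagonal function, define
$$(\mathbf{XY})_d=X_dY_d-\int XY,$$
$$(\mathbf{XY})(u)=X_dY(u)+X(u)Y_d-2\,\mathbb E[X(U_{13})Y(U_{23})\mid U_{12}=u].$$
By ultrametricity and the Ghirlanda–Guerra identities, twice the conditional expectation equals
$$\int_0^uXY+uX(u)Y(u)+X(u)\int_u^1Y+Y(u)\int_u^1X .$$
This is the Parisi matrix product [18]. The transform $\hat X(u)=X_d-\tilde X(u)$ is multiplicative, and $(\mathbf{XY})(0)=\hat X(0)Y(0)+X(0)\hat Y(0)$.

Let $\mathbf Q$ and $\mathbf R$ represent $x^k\!\cdot x^l$ and $x^k\!\cdot\hat x^l$. Put $\mathbf A=(\mathcal A(0)+v,\mathcal A(r))$ and $\mathbf M=(m-\bar\beta,-\beta)$. Substituting $f=mx-v\hat x$ in (10) gives $\mathbf{MQ}=\mathbf{AR}$.

The transform of this identity is $M\tilde r=(v+\widetilde{D(r)})\tilde\rho$. At $u=0$, together with (9), it yields $\overline{h(r)}=v$. With $K,M$ as in the main text, the transform and the off-diagonal value at $0$ then give
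$$\tilde\rho=\frac MK,\qquad \frac{Q(0)}{\bar r}-\frac{\mathcal A(r(0))}{m^2\bar r}=\frac{\beta(0)}m+m\big(R_d-\rho(0)\big).\tag{11}$$

**Step 2: adding a coordinate.** Let $\mathsf n_\varepsilon$ be the density of $\mathcal N(0,\varepsilon)$, and set
$$\mathcal L(\mathbf X)=\ln\hat X(0)+\frac{X(0)}{\hat X(0)}-\int\ln\frac{\hat X(u)}{\hat X(0)}\,\frac{du}{u^2}.$$
If $g$ is an independent Gaussian process whose covariance array converges to $\mathbf X$, then
$$\mathbb E\ln\langle\mathsf n_\varepsilon(g)\rangle\to-\tfrac12\mathcal L(\mathbf X+\varepsilon)-\tfrac12\ln2\pi,\tag{12}$$
where $\varepsilon$ is added on the diagonal. For finite cascades this follows from (R1). The general case follows because the left side is continuous in the law of the array [16, Theorem 1.3].

Let $\ell(N,n)=\mathbb E\ln Z$, averaged also over $(t_i)$. In dimension $N+1$, consider the slice $x_{N+1}=t/\sqrt n$. By (6), $g=\sqrt nf_{N+1}$ has covariance $\mathcal A(r)$ on this slice. It is independent of $(f_1,\dots,f_N,\xi)$ there, and the latter fields have the $N$-dimensional law. Jensen's inequality in $t\sim\mathcal N(0,\varepsilon)$ gives
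$$\ell(N+1,n)+\mathbb E\ln\langle\mathsf n_\varepsilon(\sqrt n\,x_{N+1})\rangle_{N+1}\ \ge\ \ell(N,n)+\mathbb E\ln\langle\mathsf n_v(g-mt)\rangle_N-o(1).\tag{13}$$

The error in (13) comes from $H$. Its new Gaussian terms are centred, and a second use of Jensen's inequality removes them. The rest changes by $O(n^{-1/8})(t^2+(g-mt)^2)$. This is negligible, because reweighting by $\mathsf n_v(g-mt)$ decreases the mean of $(g-mt)^2$.

By rotation invariance, $\sqrt n\,x_{N+1}$ is asymptotically a Gaussian process with covariance $x^k\!\cdot x^l$. So (12) applies to both logarithms in (13).

Next, $\partial_nf=-f/2n$ and $\partial_n\xi=-\xi/2n$. Direct differentiation gives
$$2\partial_n\ell=1-m\,\mathbb E\langle x\cdot\hat x\rangle+y\,\mathbb E\langle\xi\rangle+o(1).\tag{14}$$

Telescope the quantities $k^{-1}\int_N^{N+k}\ell(N,n)\,dn$ in $N$, using (13) and (14). The two logarithmic terms in (13) and the right side of (14) are bounded. With an error $O(1/k)$ per step, they can be regrouped so that all three refer to the same $(N,n)$. Let $N\to\infty$, then $k\to\infty$, then $\varepsilon\to0$. The last limit is uniform because $r$ is bounded below. We obtain
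$$2\liminf_N\mathcal F_N\ge\inf\big\{\mathcal L(\mathbf Q)-\mathcal L(\mathbf A)+1-mR_d+y(\tau y-\bar\beta)\big\},$$
the infimum being over limits along good sequences.

**Step 3: identification.** By (11), the expression in braces equals
$$-2\ln m+\tau y^2-y\bar\beta+1-m\rho(0)+\frac{\beta(0)}m+\int\ln\frac K{m^2}\frac{du}{u^2}.$$
On the other hand, $\int\beta^2/b(r)=y\bar\beta-\int\beta\rho$, and $\tilde\rho=M/K$ gives
$$\Psi(K,M)=\ln(K/m^2)+m\rho^\circ-\beta^\circ/m+\beta^\circ\rho^\circ .$$
By (3), the expression in braces is exactly $2\mathcal P_y(r,\beta)$.

Finally, replace $r$ and $\beta$ by their averages on fine equal partitions. These are trial pairs, since $\overline{h(r)}\to v$. By (3), $h(r)^\circ$ and $\beta^\circ$ converge in $L^2(du/u^2)$. As $\Psi$ vanishes to second order at $(m^2,m)$, the values of $\mathcal P_y$ converge. This proves Proposition 1(a). ∎

## 5. Monotonicity of minimizers

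For a triple $p$, put $\lambda=y-\rho$ and
$$\mathcal H(p)=D(r)\hat q-b(r)\lambda^2,\qquad \Xi=a(r)\hat q+|b'(r)|\lambda^2 .$$
Then $\nabla\mathcal H=(\Xi,2b\lambda,D)$. Below, $\Delta$ means the value at $p_2$ minus the value at $p_1$.

**Lemma 4.** *Let $r_1>r_2\ge0$ and $\hat q_1,\hat q_2\ge0$. Put*
$$\Theta=\int\frac{\sigma\,dG(\sigma)}{e^{\sigma r_1}-e^{\sigma r_2}},\qquad a^\dagger=|\Delta r|\,\Theta\in[a(r_1),a(r_2)].$$
*Then*
$$\Delta\Xi\ge\frac{(\Delta(b\lambda))^2}{|\Delta D|}+a^\dagger\Big(\Delta\hat q-\frac{(\Delta\rho)^2}{|\Delta r|}\Big).$$

*Proof.* The bounds on $a^\dagger$ follow from $e^{-t}\le t/(e^t-1)\le1$. They imply $\Delta(a\hat q)\ge a^\dagger\Delta\hat q$. With $e_i=e^{-\sigma r_i}$,
$$\Delta(e\lambda^2)=\frac{(\Delta(e\lambda))^2-e_1e_2(\Delta\lambda)^2}{\Delta e}.$$
Integrate against $\sigma\,dG_V$, and use Cauchy–Schwarz and $G_V\le G$. ∎

In particular, for triples with $\hat q\ge0$,
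$$p_1\preceq p_2\quad\Longrightarrow\quad\begin{pmatrix}\Delta\Xi&\Delta(b\lambda)\\ \Delta(b\lambda)&-\Delta D\end{pmatrix}\succeq0 .\tag{15}$$

Fix $L\ge2$ and parameters with $s,\gamma_0>0$ and $\mathbf q_j\succ0$. Call $(u_i,u_{i+1})$ *level* $i$, and call $u_1,\dots,u_{L-1}$ the *nodes*. For step functions $r>0$ and $\lambda$, define
$$\mathsf D=sD(r)+\mathsf v,\quad \beta=\eta+sb(r)\lambda,\quad Q=\tilde r,\quad\mathcal D=\tilde{\mathsf D},\quad K=\mathcal D/Q,\quad M=m+\beta^\circ .$$
With $K^+=\max(K,M^2)$, let
$$2\mathcal U=-2\ln m+s\tau y^2+s\!\int b(r)(\lambda^2-2y\lambda)+\frac{2\bar\beta}m+\int\gamma r+\int_{u_1}^1\Psi(K^+,M)\frac{du}{u^2}.$$
This function is $C^1$.

At a node, the subscripts $1,2$ denote the levels to its left and right, and $a^\dagger$ is formed with $sG$. Call $(r,\lambda)$ *admissible* if $r$ is strictly decreasing from level to level, $\bar{\mathsf D}\le m^2\bar r$, and at every node
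$$a^\#:=K_1K_2\frac{|\Delta r|}{|\Delta\mathsf D|}\ \ge\ a^\dagger .\tag{16}$$

**Proposition 5.** *Suppose $(r,\lambda)$ minimizes $\mathcal U$ among admissible pairs. Then there is a $\preceq$-increasing step path $p=(r,\rho,\hat q)$, with $\rho=y-\lambda$, such that*
$$\bar\rho=\frac1m,\quad \bar{\mathsf D}=m^2\bar r,\quad 0\le\hat q(0)\le\hat q\le\hat q(0)+\frac L{v_L},\quad m^2\hat q(0)=\gamma_0+s\,\Xi(0).\tag{17}$$
*Moreover, $(r,\lambda)$ extends to a smooth family of admissible pairs at nearby parameters, along which, at the given parameters,*
$$2\,\delta\mathcal U=\int(r\,\delta\gamma+2\rho\,\delta\eta+\hat q\,\delta\mathsf v)+\Big(\tau y^2+\int\mathcal H(p)\Big)\delta s .\tag{18}$$

*Proof.* Except when varying $s$, we absorb $s$ into $a,b,D,G$. Concavity of $D$ gives $K>a(r)$ at every level.

**Step 1: first variation.** Put
$$R=M/K^+,\qquad\Lambda=(K-M^2)_+/\mathcal D,\qquad P=\Lambda/K .$$
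The derivatives of $\Psi(K^+,M)$ in $M,\mathcal D,Q$ are $2(R-1/m)$, $P$ and $-\Lambda$. On level $0$ we have $R=1/m$ and $P=\Lambda=0$.

Given $\hat q_0\ge0$, define step functions $\rho,\hat q,\Xi^e$ by
$$\tilde\rho=R,\qquad \hat q^\circ=P,\ \ \hat q(0)=\hat q_0,\qquad(\Xi^e)^\circ=\Lambda,\ \ \Xi^e(0)=m^2\hat q_0 .$$
Then $\hat q(u)=\hat q_0+P(u)/u+\int_0^uP(t)\,dt/t^2\ge0$.

By (3), stationarity in $\lambda$ says $\lambda=y-\rho$. Also by (3), for a variation of $r$ and of the parameters,
$$2\,\delta\mathcal U-\hat q_0\,\delta(m^2\bar r-\bar{\mathsf D})=\int g\,\delta r+\text{the right side of (18)},\qquad g=\gamma+\Xi-\Xi^e .\tag{19}$$

**Step 2: an inequality at each node $u$.** Put
$$\varpi=\Delta P-\frac{(\Delta R)^2}{|\Delta Q|}=u\Big(\Delta\hat q-\frac{(\Delta\rho)^2}{|\Delta r|}\Big).$$
We claim that
$$u\,\Delta g>-(a^\#-a^\dagger)\,\varpi .\tag{20}$$
Lemma 4, the inequality $\gamma_j>\eta_j^2/v_j$ and Cauchy–Schwarz give
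$$u\Delta g>(\Delta M)^2/|\Delta\mathcal D|-\Delta\Lambda+a^\dagger\varpi .$$
It remains to show that $E:=(\Delta M)^2/|\Delta\mathcal D|-\Delta\Lambda+a^\#\varpi$ is non-negative.

The definition of $a^\#$ gives
$$1-\frac{a^\#}{K_i}=\frac{Q_i(K_1-K_2)}{|\Delta\mathcal D|},\qquad i=1,2.\tag{21}$$
Let $\mu_i=M_i/\sqrt{K_i}$, $\nu_i=R_i\sqrt{K_i}$ and $e_i=\mu_i-\nu_i$. Thus $\nu_i=\mu_i$ if $|\mu_i|\le1$, and $\nu_i=1/\mu_i$ otherwise. In both cases $\Lambda_iQ_i=1-\mu_i\nu_i$. Substitution yields
$$|\Delta\mathcal D|\,E=K_1(e_1\mu_1+e_2\nu_2)+K_2(e_1\nu_1+e_2\mu_2)-2\sqrt{K_1K_2}\,(\mu_1\mu_2-\nu_1\nu_2).$$
This quadratic form in $(\sqrt{K_1},\sqrt{K_2})$ has non-negative diagonal entries. Since
$$\mu_1\mu_2-\nu_1\nu_2=e_1\mu_2+e_2\nu_1=e_1\nu_2+e_2\mu_1,$$
its determinant is
$$e_1^2(\mu_1\nu_1-\mu_2\nu_2)+e_2^2(\mu_2\nu_2-\mu_1\nu_1).$$
This is non-negative, because $\mu_i\nu_i\le1$ with equality whenever $e_i\ne0$. This proves (20).

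**Step 3: inequality (16) is strict.** Suppose not. Consider the leftmost maximal run of nodes where equality holds, and let it join the levels $k<l$. Take $\hat q_0=0$. By (20), $g_l>g_k$.

Raise $r_k$ and lower $r_l$ at unit speed. By (19), $\mathcal U$ strictly decreases. We show that the pair remains admissible.

Write $a_i=a(r_i)$. The quantity $m^2\bar r-\bar{\mathsf D}$ increases at rate $(a_l-a_k)/L>0$. Levels beyond $l$ are unchanged, and (16) is strict at the nodes before the run and at the node just after it. So we need only show that $K_1K_2/(\Theta|\Delta\mathsf D|)=a^\#/a^\dagger$ increases at each node of the run.

At these nodes $a^\#=a^\dagger\le a_2<K_2$. Hence (21) gives $K_k>\dots>K_l>a_l$. For $k\le i\le l$,
$$\delta\ln K_i=\Big(\frac1L+u_l1_{i=l}\Big)\frac{K_i-a_l}{\mathcal D_i}-1_{i=k}\,u_{k+1}\Big(\frac1{Q_k}-\frac{a_k}{\mathcal D_k}\Big).\tag{22}$$
The first term is positive. The second term, and the changes of $\Theta|\Delta\mathsf D|$, affect only the end nodes of the run. By Cauchy–Schwarz,
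$$-\partial_{r_1}\Theta\ge\Theta^2/a_1,\qquad\partial_{r_2}\Theta\ge\Theta^2/a_2 .$$

At the last node, lowering $r_2$ changes $-\ln(\Theta|\Delta\mathsf D|)$ at rate at least
$$\frac\Theta{a_2}-\frac{a_2}{|\Delta\mathsf D|}=\frac{K_1K_2-a_2^2}{a_2|\Delta\mathsf D|}>0 .$$
At the first node $u=u_{k+1}$, combine the effect of raising $r_1$ with the second term of (22). Since $\Theta/a_1\ge1/|\Delta r|$, their sum is at least
$$\frac1{|\Delta r|}-\frac u{Q_1}-a_1\Big(\frac1{|\Delta\mathsf D|}-\frac u{\mathcal D_1}\Big)=\frac{Q_2}{|\Delta r|\,Q_1}\Big(1-\frac{a_1a^\#}{K_1^2}\Big)>0 .$$
The variation is therefore admissible, which contradicts minimality.

**Step 4: conclusion.** The only constraint that can be active is $\bar{\mathsf D}\le m^2\bar r$. It is regular, because $m^2\ge K_0>a(r_0)$. Choose $\hat q_0\ge0$ to be its Lagrange multiplier, so that $g\equiv0$.

On level $0$ this is the last identity in (17). It forces $\hat q_0>0$, so $\bar{\mathsf D}=m^2\bar r$. At each node, (20) and $a^\#>a^\dagger$ give $\varpi>0$, so $p$ is $\preceq$-increasing. The bound on $\hat q$ follows from $P\le1/v_L$.

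For nearby parameters, adjust $r_0$ so as to keep $\bar{\mathsf D}=m^2\bar r$. The pair stays admissible by Step 3, and (19) gives (18). ∎

## 6. Upper bound for the smoothed count

Fix $v,\gamma_*>0$ and $L\ge2$, and take $n=N$. Choose a subsequence that realizes the upper limit in the plain model and along which $\mathcal F_N\to\mathcal F_\infty$ locally uniformly in all parameters. We prove that
$$\mathcal F_\infty\le\mathcal U(r,\lambda)\tag{23}$$
for every admissible pair, whenever $0<s\le1$, $\gamma_0>\gamma_*$, $v_L>v$ and $\mathbf q_j\succ0$.

Let $T=1+\sum\gamma_j+\sum v_j$. Constants below may depend on $v,\gamma_*,L,y$ and the model, but not on $\varepsilon$ or $c_0$. Suppose (23) fails. Then for any $c_0$ and all small $\varepsilon$, the function
$$\mathcal F_\infty-\mathcal U-\varepsilon e^{c_0s}T^3-\varepsilon\Big(\sum_j\operatorname{tr}\mathbf q_j^{-1}+\frac1{\gamma_0-\gamma_*}+\frac1{v_L-v}\Big)\tag{24}$$
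has a positive supremum over the parameters and the admissible pairs.

**The supremum is attained.** Averaging over $f,\xi$ by Jensen's inequality and using (8) gives $\mathcal F_\infty\le CT^2$. By (3) and $K\ge v/\tilde r$,
$$2\mathcal U\ge-C+\frac s2\int b(r)\lambda^2+\gamma_*\bar r-\int_{u_1}^1\ln\tilde r\,\frac{du}{u^2}\ \ge-C' .$$
Along a maximizing sequence, the field parameters therefore stay in a compact subset of their open domain. Also $r$ stays bounded above and away from zero, and $s\lambda^2$ stays bounded.

At $s=0$, the inequality $Q\ge\mathcal D/K^+$ gives
$$\gamma^\circ Q+\ln K^++M^2/K^+-1\ge\ln(M^2+\gamma^\circ\mathcal D).$$
Together with (3), (8) and $\bar{\mathsf D}\le m^2\bar r$, this shows $\mathcal U\ge\mathcal F_\infty$ at $s=0$. Hence $s$ stays away from zero. Condition (16) then keeps the jumps of $r$ away from zero.

So a maximum exists. Its pair minimizes $\mathcal U$, and Proposition 5 supplies a path $p$. Positivity of (24) gives
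$$\vartheta:=6\varepsilon e^{c_0s}T^2\le CT .$$

**Derivatives of the free energy.** Choose a good sequence at the maximizing parameters. Let $p'=(r',\rho',\hat q')$ be the step path whose value on level $i$ is the limiting mean triple given branching depth $i$. By (R3), $p'$ is $\preceq$-increasing.

Gaussian integration by parts in the marks, together with (9), shows that the derivatives of the perturbed free energy converge as follows:
$$2\partial_{\gamma_j}\mathcal F_N\to\int_{u_j}^1r',\qquad \partial_{\eta_j}\mathcal F_N\to\int_{u_j}^1\rho',\qquad 2\partial_{v_j}\mathcal F_N\to\int_0^{u_j}\hat q'.$$
By (9) and (10), $2\partial_s\mathcal F_N\to\tau y^2+\mathbb E\mathcal H(\mathsf p)$, where $\mathsf p$ is the limiting random triple.

Any random triple with totally ordered values and $\hat q\ge0$ satisfies $\mathbb E\mathcal H(\mathsf p)\le\mathcal H(\mathbb E\mathsf p)$. To see this, let $\mathsf p_t=t\mathsf p+(1-t)\mathbb E\mathsf p$ and let $\mathsf p^*$ be an independent copy. By (15),
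$$\frac d{dt}\mathbb E\mathcal H(\mathsf p_t)=\tfrac12\mathbb E\big(\nabla\mathcal H(\mathsf p_t)-\nabla\mathcal H(\mathsf p_t^*)\big)\cdot(\mathsf p-\mathsf p^*)\le0 .$$
Applying this at each branching depth gives
$$\lim2\partial_s\mathcal F_N\le\tau y^2+\int\mathcal H(p').$$

**Comparison.** The Hessians are bounded below, so the limiting gradient supports $\mathcal F_\infty$ from below up to a quadratic error. We may therefore use it in the first-order conditions for (24). By (18),
$$\int(r'-r)\le\vartheta,\qquad\int(\hat q'-\hat q)\le\vartheta,\qquad
\mathbf N_j:=\begin{pmatrix}\int_{u_j}^1(r'-r)&\int_{u_j}^1(\rho'-\rho)\\ \int_{u_j}^1(\rho'-\rho)&\int_0^{u_j}(\hat q'-\hat q)\end{pmatrix}\preceq\vartheta I,$$
and, since $s$ can be decreased,
$$\int\mathcal H(p')-\int\mathcal H(p)\ge c_0\vartheta T/3 .\tag{25}$$

We next show that $r$, $\hat q$ and $\lambda^2$ are at most $CT$ on both paths.

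* For $p$, (17) gives $\bar r\le CT$. Also $m^2-sa(r(0))\ge\max(v/\bar r,\ m^2-a(\bar r))\ge c$.
* By (9), $\max\hat q'\le\overline{\hat q'}+1/v$. So on both paths $\hat q$ oscillates by at most $L/v$.
* We have $\overline{r'}\le\bar r+\vartheta\le CT$. On both paths $\bar\rho=1/m$ and $(\operatorname{osc}\rho)^2\le\operatorname{osc}r\cdot\operatorname{osc}\hat q$, so $\lambda^2\le CT$.
* The last identity in (17) now bounds $\hat q$, and $\int(\hat q'-\hat q)\le\vartheta$ bounds $\hat q'$.

Let $p_t=(1-t)p+tp'$, which is $\preceq$-increasing. Let $\mathbf E_j\succeq0$ be the matrix (15) for its jump at $u_j$. Summation by parts, using $\int(\rho'-\rho)=0$, gives
$$\frac d{dt}\int\mathcal H(p_t)=\Xi_t(0)\!\int(r'-r)+D(r_t(1))\!\int(\hat q'-\hat q)+\sum_j\operatorname{tr}(\mathbf E_j\mathbf N_j).$$
The right side is at most $\vartheta\,[\Xi_t(1)+D(r_t(0))]\le C\vartheta T$. This contradicts (25) when $c_0>3C$, and (23) follows.

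**Removing the fields.** Let $(r,\beta)$ be a trial pair with $\overline{h(r)}>v$. By continuity we may assume that $r$ is strictly decreasing on $L\ge2$ levels. Put $\lambda=\beta/b(r)$, and consider $s=1$, $\mathbf q_j=0$, $\gamma_0=0$, $v_L=v$.

At each node, $K_1$ is a weighted mean of $K_2$ and $|\Delta D|/|\Delta r|\le K_2$. Therefore
$$a^\#\ge K_2>a(r_2)\ge a^\dagger .$$
Also $\bar{\mathsf D}<m^2\bar r$. So the pair is admissible at nearby parameters, and since $\gamma_*$ was arbitrary, (23) passes to the limit.

Finally, $\Psi(K^+,M)$ is non-decreasing in $K$ and is at most $\Psi(K,M)$. Increasing $v$ to $\overline{h(r)}$ thus gives $\mathcal U\le\mathcal P_y(r,\beta)$. This proves Proposition 1(b). ∎

## 7. Statistics of exact equilibria

Let $\mathcal N(z,\delta)$ be the number of equilibria with $|z(x_*)-z|\le\delta$.

**Proposition 6.** *For every $z$ and $\varepsilon>0$ there is $\delta>0$ such that w.h.p.*
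$$\mathcal N(z,\delta)\le\exp N\big(\max(\Sigma(z),-1)+\varepsilon\big).$$
*Moreover, $\mathcal F$ is finite, convex and differentiable.*

*Proof.* Put
$$Z_0(e)=\sum_{F(x)=e}\frac{e^{Ny(z(x)-m)}}{|\det\nabla F(x)|}.$$
By homogeneity, the law of $Z_0(e)$ does not depend on $e$. The same invariance and Sard's theorem show that all equilibria are almost surely non-degenerate.

By the area formula, $Z(v,y)\ge\int\varphi_v(e)Z_0(e)\,de$. If $\mathbb P(Z_0(0)>t)=\pi$, then with probability at least $\pi/2$ the set $\{e:Z_0(e)>t\}$ has Gaussian measure at least $\pi/2$. Hence $\mathbb P(Z\ge\pi t/2)\ge\pi/2$.

Proposition 1(b) therefore gives $Z_0(0)\le e^{N(\mathcal P_y+\varepsilon)}$ w.h.p., for every trial pair. Lemma 2(b) bounds each determinant by $e^{N(\Phi(z(x_*))+\varepsilon)}$. The first assertion follows from (5).

Since an equilibrium exists, $Z_0(0)\ge e^{-CN}$ w.h.p., so $\mathcal F$ is finite. By Proposition 1 it is a limit of convex functions. Also $\mathcal F-\tau y^2/2$ is an infimum of affine functions, hence concave. So $\mathcal F$ is differentiable. ∎

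**Proposition 7.** *Suppose $z=m+\mathcal F'(y)$ for some $y$, and $\Sigma(z)>0$. There is $C$ such that, for all small $\delta$, w.h.p.*
$$\mathcal N(z,4\delta)\ge e^{N(\Sigma(z)-C\delta)}.$$

*Proof.* By Proposition 1 and Chernoff's bound, there is $R$ such that for every $\delta$ and all small $v$, w.h.p.
$$\int_{\mathcal S}\varphi_v(F)\ge e^{N(S(z)-C\delta)},\qquad\mathcal S=\{x\in B_R:|z(x)-z|\le\delta\}.\tag{26}$$
Constants $C$ below do not depend on $\delta,\theta,k,\epsilon,v$, which are chosen in this order.

**Step 1: splitting the field.** Choose a compact interval $I\subset(0,\infty)$ with $G_V(I)>0$. Let $H_k$ be the Gaussian polynomial with covariance $(x\cdot x')^k$, and put
$$V^1(x)=\epsilon N^{-1/2}H_k(x)\int_Ie^{-\sigma|x|^2/2}dG_V(\sigma).$$
Expand $e^{\sigma x\cdot x'}$ in a power series and use Cauchy–Schwarz in $\sigma$. For small $\epsilon$, this shows that half the covariance kernel of $V$ dominates that of $V^1$. Thus we can write
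$$f=f^0+f^1+f^2$$
with independent terms, where $f^1=-\nabla V^1$ and $f^2$ is $N^{-2}$ times a copy of $f$. Put $F^0=f^0-mx$.

Let $\mathsf S_x/N$ be the covariance of $f^1(x)$, and write $|w|_x=|\mathsf S_x^{-1/2}w|$. For large $k$, the smallest eigenvalue of $\mathsf S_x$ is its eigenvalue on $x^\perp$,
$$\epsilon^2k|x|^{2k-2}\Big(\int_Ie^{-\sigma|x|^2/2}dG_V\Big)^2 .$$

Let $\mathcal E$ be the event that $\|f\|_{R+1}\le C_1$, that $\|f^1+f^2\|_R\le\delta$, and that Lemma 2(a),(b) hold. Take $\theta$ from Lemma 3. Choose $v$ so that $vI\preceq\delta\mathsf S_x$ for $\theta/2\le|x|\le R$.

Put $v'=N^{-30}$. Given any $C_0$, for large $C_1$ and small $\epsilon$ we have
$$\int_{B_R}\mathbb E\big[\varphi_{v'}(F(x))1_{\mathcal E^c}\big]dx\le e^{-C_0N}.\tag{27}$$
For the exceptional event of Lemma 2, this follows from $\varphi_{v'}\le N^{CN}$. For the two norm bounds, regress the fields on $f(x)$ and apply (4) to the independent remainders.

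**Step 2: a sub-Gaussian cloud of candidates.** Define
$$\mu(dx)=\mathbb E\big[1_{\mathcal E}1_{x\in\mathcal S}\,\varphi_v(F(x))\mid f^0\big]\,dx .$$
By (26), w.h.p. its mass is at least $e^{N(S(z)-C\delta)}$. We work on this event. By Lemma 3, each $\theta$-ball carries a fraction at most $e^{-N(\Sigma(z)-C\delta)}$ of the mass. So we may delete $B_{\theta/2}$.

The density of $\mu$ is at most the centred Gaussian density of covariance $(\mathsf S_x+v+O(N^{-4}))/N$ at $F^0(x)$. Comparison with the density of doubled covariance shows that $\{|F^0(x)|_x>C_2\}$ has expected mass at most $e^{N(C-C_2^2/8)}$. We delete this set as well, with $C_2$ large.

Let $c$ maximize $\int e^{-\delta N|x-c|^2/R^2}d\mu$, and let $\nu$ be this tilted measure, normalized. The tilt loses a factor at most $e^{-4\delta N}$. Maximality gives, for every vector $w$,
$$\int e^{2\delta Nw\cdot(x-c)/R^2}d\nu\le e^{\delta N|w|^2/R^2}.$$
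Let $x_\perp$ be the component of $x$ orthogonal to a line through $0$ and $c$. Since $x_\perp\!\cdot x'_\perp=(x-c)\cdot x'_\perp$,
$$\nu\otimes\nu\big(|x_\perp\!\cdot x'_\perp|>t\big)\le2e^{-\delta Nt^2/R^4}.\tag{28}$$
A tube of radius $\theta/2$ about a line meets $B_R$ in a set covered by boundedly many $\theta$-balls. Hence $\nu(|x_\perp|<\theta/2)\to0$.

**Step 3: decorrelation.** Given $f^0$, split $H_k$ into the independent parts of degree at most $5$ and at least $6$ in $x_\perp$. Correspondingly write $f^1=f^{lo}+f^{hi}$.

Suppose $|x_\perp|,|x'_\perp|\ge\theta/2$. Call the pair *far* if $x'$ is at distance at least $\theta/2$ from the line $\mathbb Rx$. For a far pair, both $x\cdot x'$ and $x\cdot x'-x_\perp\!\cdot x'_\perp$ have modulus at most $(1-\theta^2/8R^2)|x||x'|$.

Apply Taylor's formula to $(x\cdot x')^k$ in the variable $x_\perp\!\cdot x'_\perp$, and differentiate once in each of $x$ and $x'$. This gives
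$$N\operatorname{Cov}f^{lo}(x)\preceq\epsilon_k\mathsf S_x,$$
and, for far pairs,
$$\big\|N\mathsf S_x^{-1/2}\operatorname{Cov}(f^{hi}(x),f^{hi}(x'))\,\mathsf S_{x'}^{-1/2}\big\|\le\epsilon_k|x_\perp\!\cdot x'_\perp|^4 .$$
Here $\epsilon_k$ is a polynomial in $k$ times $(1-\theta^2/8R^2)^k$, so $\epsilon_k\to0$.

Condition also on $f^{lo}$, and write $\mathbb E'$ for the conditional expectation. The set
$$\Omega=\{x:\ |x_\perp|\ge\theta/2,\ |f^{lo}(x)|_x^2\le2\epsilon_k\}$$
has $\nu(\Omega)\to1$ in probability. Put
$$Y=\int_\Omega\frac{\varphi_{v'}(F(x))}{\mathbb E'\varphi_{v'}(F(x))}\,\nu(dx),\qquad\text{so that}\quad\mathbb E'Y=\nu(\Omega).$$

Compare the Gaussian density in the denominator with the one bounding $\mu$. For large $k$, this shows that the Lebesgue integrand of $Y$ is at most $e^{N(C\delta-S(z))}\varphi_{v'}(F(x))$. By (27), $\mathbb EY1_{\mathcal E^c}\to0$.

On $\mathcal E$ we have $|z(x)-z|\le3\delta$ on the support of $\nu$, because $f^1+f^2$ changes $z(x)$ by at most $\delta$. So, by Lemma 3,
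$$\text{each $\theta$-ball contributes at most }e^{-N(\Sigma(z)-C\delta)}\text{ to }Y.\tag{29}$$
The pairs that are not far thus contribute $o(1)\,Y$ to $Y^21_{\mathcal E}$.

For far pairs we use the following consequence of the Gaussian density formula. If two Gaussian vectors in $\mathbb R^N$ have normalized cross-covariance of norm $t\le1/2$, then at points of squared Mahalanobis norm $O(N)$ their joint density is at most $e^{CNt}$ times the product of the marginals. The far pairs therefore contribute to $\mathbb E'Y^2$ at most
$$\iint\exp\big(CN\epsilon_k|x_\perp\!\cdot x'_\perp|^4+o(1)\big)\,d\nu\,d\nu .$$
By (28) and dominated convergence, this tends to $1$ once $C\epsilon_kR^8<\delta/2$. Hence $Y1_{\mathcal E}\to1$ in probability.

**Step 4: exact zeros.** The matrix $\nabla f^2(x)$ is independent of $f^0$, $f^1$ and $f^2(x)$. Given these, the smallest singular value of $\nabla F(x)$ is below $N^{-6}$ with probability $o(1)$, uniformly. For $\tau<1$ this follows from the bound $\mathbb P(\varsigma_{\min}\le t)\le Ct\sqrt N/\sigma_0$ for any matrix perturbed by independent $\mathcal N(0,\sigma_0^2)$ entries [19]. For $\tau=1$ it follows from Wegner's estimate. Such points contribute $o(1)$ to $\mathbb EY$, and so do the points with $|F(x)|>N^{-14}$.

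By the Newton–Kantorovich theorem, every remaining point lies within $2N^{-8}$ of an equilibrium, and this equilibrium has $|z(x_*)-z|\le4\delta$. These points carry w.h.p. at least $1/2$ of $Y$. By (29), there are at least $\frac12e^{N(\Sigma(z)-C\delta)}$ such equilibria. ∎

**Proof of the Theorem.** By (4), the values $z(x_*)$ lie w.h.p. in a fixed compact set. Proposition 6 and $\mathcal N_{eq}\ge1$ show that $\{\Sigma\ge0\}$ is non-empty. It is a compact interval, because $\Sigma$ is concave, upper semicontinuous, and tends to $-\infty$ at infinity.

By a finite covering, Proposition 6 gives all the upper bounds. It also shows that w.h.p. every $z(x_*)$ lies within any given distance of $[z_-,z_+]$.

By convex duality, the range of $m+\mathcal F'$ contains the relative interior of $\{\Sigma>-\infty\}$. If $z_-<z_+$, strict concavity shows that Proposition 7 applies at every $z\in(z_-,z_+)$. This gives the matching lower bounds, since $\Sigma$ is continuous on $[z_-,z_+]$.

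If $z_-=z_+$, there are two cases. If $\Sigma(z_q)=0$, the bound $\mathcal N_{eq}\ge1$ suffices. Otherwise $\{\Sigma>-\infty\}=\{z_q\}$, and Proposition 7 applies at $z_q$.

The last assertion of Lemma 2 converts these statements about $z(x_*)$ into statements 1–4. ∎
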